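# A SHARP CONSTRAINT QUALIFICATION FOR THE INEXACT LOG-EXPONENTIAL REGULARIZATION OF VERTICAL COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang, Xu and Lv proved that, for a mathematical program with vertical complementarity constraints (MPVCC), limits of inexact KKT points of the log-exponential regularization are Clarke (C-) stationary under MPVCC-MFCQ. We obtain the same conclusion, for the same sequences, under a strictly weaker pair of conditions: asymptotic Clarke regularity and a new bound on what we call saturated multipliers. For the formulation with slack variables, the pair is also necessary if the conclusion is to hold for all objectives and all inactive functions, except at points that are C-stationary for every objective. Under a constant positive linear dependence condition, the bound reduces to a finite test on the gradients at the limit. For affine constraints in slack form, we determine the set of limit points exactly, without any constraint qualification. This set can be larger than the set of C-stationary points.

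*2020 Mathematics Subject Classification.* Primary: 90C30, 90C33; Secondary: 90C46.

*Key words and phrases.* Vertical complementarity constraints, log-exponential regularization, inexact KKT points, C-stationarity, constraint qualification, unbounded multipliers.

## 1. Introduction

A mathematical program with vertical complementarity constraints (MPVCC) has the form

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & \min\{F_{i1}(z),\ldots,F_{il}(z)\}=0, && i=1,\ldots,m,\\
& g_i(z)\le 0, && i=1,\ldots,p,\\
& h_i(z)=0, && i=1,\ldots,q.
\end{aligned}\tag{1}
$$

Throughout, all functions map $\mathbb R^n$ to $\mathbb R$ and are continuously differentiable. The stationarity theory of (1) goes back to Scheel and Scholtes [13]. The case $l=2$ is the mathematical program with complementarity constraints (MPCC).

The log-exponential regularization replaces each minimum by a smooth function with a parameter $t>0$. It was studied for MPCC by Yin and Zhang [17] and by Li, Tan and Li [7]. Zhang, Lin and Zhang [18] extended it to (1) and obtained C-stationary limits when the KKT points and their multipliers converge. Following Kanzow and Schwartz [6], Pang, Xu and Lv [8] allowed the subproblems to be solved inexactly. Their Theorem 3.2 gives C-stationary limits under the MPVCC Mangasarian–Fromovitz constraint qualification (MPVCC-MFCQ). For general smoothing functions, Xu, Ye and Zhang [16] use a weaker condition of Mangasarian–Fromovitz type, imposed on limits of the smoothed gradients. The arguments in [8, 16, 18] all rest on bounded multipliers.

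For several other methods, boundedness is known to be unnecessary. Andreani, Martínez, Ramos and Silva [2] found the weakest condition under which approximate KKT sequences of a nonlinear program have KKT limits. Andreani, Haeser, Secchin and Silva [1] and Ramos [11] developed this approach for MPCC. Recently, Wang, Themelis and Patrinos [15] extended it to MPVCC. They showed that feasible limits of an augmented Lagrangian method with Lasry–Lions smoothing are C-stationary under asymptotic Clarke regularity (MPVCC-ACR), a condition that all affine constraints satisfy.

The corresponding statement for the log-exponential method is false, even for exact KKT points (Example 1). A function $F_{ij}$ that is inactive at the limit keeps an exponentially small weight, and an exponentially large multiplier can bring its gradient back into the limit equation. Our purpose is to determine when this happens. The key observation is that the weights of the active functions are positive and that their ratios grow subexponentially in $1/t$. Hence it suffices to control multipliers whose rows are either zero or nonzero on the whole active set. We call them saturated.

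We prove that a polynomial bound on saturated multipliers, together with MPVCC-ACR, can replace MPVCC-MFCQ in [8, Theorem 3.2]. Nothing further is assumed about the iterates, the multipliers or the tolerances (Theorem 3.3). For the problem written with slack variables, these two conditions are necessary if the objective and the inactive functions are arbitrary, unless the point is C-stationary for every objective (Theorem 3.4). Under a constant positive linear dependence condition the bound becomes a finite test. In that case necessity also holds without slack variables, provided that the $F_{ij}$ may be rescaled (Theorem 3.6). For given affine constraints we describe all limit points of the slack form, and these include all limit points of the original form (Theorem 4.2).

Section 2 contains the definitions, and Section 3 the convergence theorem and its converses. Section 4 treats limit points in the absence of the new bound. Section 5 gives classes of problems and examples, and Section 6 concludes.

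We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\operatorname{supp}$ for the set of indices of nonzero entries. A vector $v$ *conforms* to $u$ if each nonzero entry of $v$ has the same sign as the corresponding entry of $u$. Subsequences keep their original indices.

## 2. Preliminaries

We first fix the notion of an inexact solution of a smooth program $\min\{f(z)\mid g(z)\le0,\ h(z)=0\}$.

**Definition 2.1.** [6, 8] Let $\varepsilon>0$. A point $z$ is an *$\varepsilon$-KKT point* if there are $\lambda,\mu$ with

$$
\Big\|\nabla f(z)+\sum_i\lambda_i\nabla g_i(z)+\sum_i\mu_i\nabla h_i(z)\Big\|_\infty\le\varepsilon
$$

and with $g_i(z)\le\varepsilon$, $\lambda_i\ge-\varepsilon$, $|\lambda_ig_i(z)|\le\varepsilon$ and $|h_i(z)|\le\varepsilon$ for all $i$.

Now let $z^*$ be feasible for (1). Put $c_{ij}=F_{ij}(z^*)\ge0$ and

$$
\begin{aligned}
\mathcal I_g&=\{i\mid g_i(z^*)=0\}, & \mathcal I_F&=\{(i,j)\mid c_{ij}=0\},\\
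J_i&=\{j\mid c_{ij}=0\}, & R&=\{i\mid c_{ij}>0\text{ for some }j\}.
\end{aligned}
$$

Each $J_i$ is nonempty. The functions $F_{ij}$ with $c_{ij}>0$ are called *inactive*. Let $\bar c$ be the smallest positive $c_{ij}$, with $\bar c=\infty$ if $R=\emptyset$. For $u=(\lambda,\mu,\Gamma)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^{m\times l}$ we write $[u]_{ij}=\Gamma_{ij}$, and we define the matrix $A(z)$ by

$$
A(z)u=\sum_{i,j}\Gamma_{ij}\nabla F_{ij}(z)-\sum_i\lambda_i\nabla g_i(z)-\sum_i\mu_i\nabla h_i(z).\tag{2}
$$

We use two closed cones of multipliers:

$$
\begin{aligned}
\bar\Lambda&=\{u\mid \lambda\ge0,\ \operatorname{supp}\lambda\subseteq\mathcal I_g,\ \Gamma_{ij}\Gamma_{ij'}\ge0\ \text{ for all } i,j,j'\},\\
\Lambda&=\{u\in\bar\Lambda\mid \operatorname{supp}\Gamma\subseteq\mathcal I_F\}.
\end{aligned}
$$

Each contains every vector that conforms to one of its elements. Let $K=A(z^*)\Lambda$. Let $K_a\supseteq K$ be the set of all limits of sequences $A(z^k)u^k$ with $z^k\to z^*$ and $u^k\in\Lambda$.

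**Definition 2.2.** [1, 13, 15] The point $z^*$ is *C-stationary* if $\nabla f(z^*)\in K$, and *asymptotically C-stationary (AC-stationary)* if $\nabla f(z^*)\in K_a$. *MPVCC-ACR* holds at $z^*$ if $K_a=K$.

The next definition adapts the constant positive linear dependence condition of Qi and Wei [10] to the signs in $\Lambda$.

**Definition 2.3.** *C-CPLD* holds at $z^*$ if, for every nonzero $u\in\Lambda$ with $A(z^*)u=0$, the columns of $A(z)$ indexed by $\operatorname{supp}u$ are linearly dependent for all $z$ near $z^*$. *Full C-CPLD* is the same condition with $\bar\Lambda$ in place of $\Lambda$.

Affine constraints satisfy both conditions. MPVCC-MFCQ says that $A(z^*)u\ne0$ for all nonzero $u$ with $\lambda\ge0$, $\operatorname{supp}\lambda\subseteq\mathcal I_g$ and $\operatorname{supp}\Gamma\subseteq\mathcal I_F$. It therefore implies C-CPLD.

We now introduce the new notions. A vector $u\in\Lambda$ is *saturated* if, for each $i$, the entries $\Gamma_{ij}$ with $j\in J_i$ are all zero or all nonzero. Its *spread* $\omega(u)\ge1$ is the largest quotient $\Gamma_{ij}/\Gamma_{ij'}$ with $j,j'\in J_i$, taken over the nonzero rows. We put $\omega(u)=1$ if $\Gamma=0$. If $r_i$ is an entry of largest modulus in row $i$, we can write

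$$
\Gamma_{ij}=r_i\pi_{ij},\qquad \omega(u)^{-1}\le\pi_{ij}\le1,\qquad (i,j)\in\mathcal I_F,\tag{3}
$$

where $\pi_{ij}=1$ in zero rows. Let $|u|_R=\max_{i\in R}|r_i|$, with $|u|_R=0$ if $R=\emptyset$.

**Definition 2.4.** The *saturation bound* holds at $z^*$ if there are $N\ge0$ and a neighborhood $U$ of $z^*$ such that

$$
|u|_R\le\big(2\omega(u)\big)^N\,\|A(z)u\|\qquad\text{for all } z\in U\text{ and all saturated }u.\tag{4}
$$

The *pointwise saturation condition* holds at $z^*$ if

$$
u\text{ saturated},\quad A(z^*)u=0\quad\Longrightarrow\quad |u|_R=0.\tag{5}
$$

Any estimate $|u|_R\le C\omega(u)^{N'}\|A(z)u\|$ gives (4) for large $N$. Clearly (4) implies (5), and so does MPVCC-MFCQ. Condition (5) can be checked by one linear feasibility problem for each choice of row signs.

By *changing the inactive functions* we mean replacing them by other continuously differentiable functions that are positive at $z^*$. This does not alter the feasible set near $z^*$, the cones $K$ and $K_a$, C-CPLD, (4) or (5).

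## 3. Convergence of the inexact log-exponential regularization method

For $y\in\mathbb R^l$ and $t>0$, let $\phi(y;t)=-t\ln\sum_{j=1}^l e^{-y_j/t}$. With $F_i=(F_{i1},\ldots,F_{il})$, the regularized problem $NLP(t)$ of [8, 18] is

$$
\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad \phi(F_i(z);t)=0,\quad i=1,\ldots,m.\tag{6}
$$

We have

$$
0\le\min_jy_j-\phi(y;t)\le t\ln l,\qquad \nu_j(y;t):=\frac{\partial\phi}{\partial y_j}(y;t)=\frac{e^{-y_j/t}}{\sum_{j'}e^{-y_{j'}/t}}.\tag{7}
$$

We also consider the *slack form* of (1), with variables $z$, $w\in\mathbb R^p$ and $y\in\mathbb R^{m\times l}$:

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)+w=0,\quad -w\le0,\quad h(z)=0,\quad y-F(z)=0,\\
& \min\{y_{i1},\ldots,y_{il}\}=0,\quad i=1,\ldots,m.
\end{aligned}\tag{8}
$$

This is again an MPVCC, and its C-stationary points correspond to those of (1). Let $NLP_s(t)$ be the regularization (6) of (8). We call $z^*$ *attainable* if there are $t_k\searrow0$, $\varepsilon_k\searrow0$ and $\varepsilon_k$-KKT points $(z^k,w^k,y^k)$ of $NLP_s(t_k)$ with $z^k\to z^*$.

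Two lemmas prepare the convergence theorem.

**Lemma 3.1.** *(i) A point $z^*$ is attainable if and only if it is feasible for (1) and there are $t_k\to0^+$, $z^k\to z^*$, $y^k_{ij}\to c_{ij}$, $d^k\in\mathbb R^m$ and $u^k=(\lambda^k,\mu^k,\Gamma^k)\in\bar\Lambda$ such that*

$$
\Gamma^k_{ij}=d_i^k\,e^{-y^k_{ij}/t_k}\ \text{ for all }(i,j),\qquad A(z^k)u^k\to\nabla f(z^*).\tag{9}
$$

*(ii) If $t_k\searrow0$ and $\varepsilon_k\searrow0$, every limit of $\varepsilon_k$-KKT points of $NLP(t_k)$ is attainable.*

*Proof.* (i) The Lagrangian of $NLP_s(t)$ is

$$
f+\alpha^T(g+w)-\lambda^Tw+\mu^Th+\sum_{i,j}\beta_{ij}(y_{ij}-F_{ij})-\sum_i\delta_i\phi(y_i;t).
$$

Its derivatives with respect to $z$, $w$ and $y_{ij}$ are

$$
\nabla f(z)-A(z)(\alpha,\mu,\beta),\qquad \alpha-\lambda,\qquad \beta_{ij}-\delta_i\nu_j(y_i;t).
$$

Let $z^*$ be attainable. Then $w^k\to-g(z^*)$ and $y^k\to F(z^*)$, and $z^*$ is feasible by Definition 2.1 and (7). Put $\Gamma^k_{ij}=\delta^k_i\nu_j(y^k_i;t_k)$, which has the form required in (9). Since $A(z^k)$ is bounded, $A(z^k)(\lambda^k,\mu^k,\Gamma^k)\to\nabla f(z^*)$. For $i\notin\mathcal I_g$, the inequality $|\lambda_i^kw_i^k|\le\varepsilon_k$ gives $\lambda_i^k\to0$. The negative entries of $\lambda^k$ also tend to zero. Replacing all these entries by zero yields (9) with $u^k\in\bar\Lambda$.

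Conversely, given (9), take $w^k=-g(z^*)$, $\alpha^k=\lambda^k$, $\beta^k=\Gamma^k$ and $\delta_i^k=\sum_j\Gamma_{ij}^k$. The derivatives with respect to $w$ and $y$ vanish, and $\lambda^k_iw^k_i=0$. All other residuals tend to zero by (7) and (9). Pass to a subsequence along which $t_k$ decreases, and bound the residuals by a positive sequence $\varepsilon_k\searrow0$.

(ii) The limit is feasible by (7). Let $-\delta_i^k$ be the multiplier of the $i$-th smoothed constraint. Put $y^k=F(z^k)$ and $\Gamma^k_{ij}=\delta^k_i\nu_j(y^k_i;t_k)$. The chain rule gives $A(z^k)(\lambda^k,\mu^k,\Gamma^k)\to\nabla f(z^*)$. Correcting $\lambda^k$ as above, now with $|\lambda^k_ig_i(z^k)|\le\varepsilon_k$, we obtain (9). ∎

**Lemma 3.2.** *Take sequences as in Lemma 3.1(i). Let $\hat u^k$ be obtained from $u^k$ by setting $\Gamma^k_{ij}=0$ for $(i,j)\notin\mathcal I_F$. Then $\hat u^k$ is saturated and $t_k\ln\omega(\hat u^k)\to0$. Moreover, for each $\gamma\in(0,\bar c)$ and all large $k$,*

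$$
\|A(z^k)(u^k-\hat u^k)\|\le e^{-\gamma/t_k}\,|\hat u^k|_R.\tag{10}
$$

*Proof.* Row $i$ of $\Gamma^k$ is zero if $d^k_i=0$. Otherwise it has no zero entry, and

$$
t_k\ln\big(\Gamma^k_{ij}/\Gamma^k_{ij'}\big)=y^k_{ij'}-y^k_{ij}.
$$

The right side tends to zero for $j,j'\in J_i$, which proves the first two claims. Choose $\gamma'\in(\gamma,\bar c)$. If $j\notin J_i$, then $i\in R$, and taking $j'\in J_i$ gives $|\Gamma^k_{ij}|\le e^{-\gamma'/t_k}|\hat u^k|_R$ for large $k$. Since the gradients are bounded, (10) follows. ∎

**Theorem 3.3.** *Let $t_k\searrow0$ and $\varepsilon_k\searrow0$, and let $z^*$ be a limit of $\varepsilon_k$-KKT points of $NLP(t_k)$. More generally, let $z^*$ be any attainable point. If the saturation bound holds at $z^*$, then $z^*$ is AC-stationary. If MPVCC-ACR also holds at $z^*$, then $z^*$ is C-stationary.*

*Proof.* By Lemma 3.1 there are sequences satisfying (9). Fix $\gamma\in(0,\bar c)$ and a bound $C$ for $\|A(z^k)u^k\|$. Put $a_k=|\hat u^k|_R$ and $B_k=(2\omega(\hat u^k))^N$. By Lemma 3.2, $t_k\ln B_k\to0$, and so $B_ke^{-\gamma/t_k}\to0$. For large $k$, (4) and (10) give

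$$
a_k\le B_k\|A(z^k)\hat u^k\|\le B_k\big(C+e^{-\gamma/t_k}a_k\big)\le CB_k+\tfrac12a_k .
$$

Thus $a_k\le2CB_k$, and the right side of (10) tends to zero. Consequently $A(z^k)\hat u^k\to\nabla f(z^*)$ with $\hat u^k\in\Lambda$. This means that $\nabla f(z^*)\in K_a$, and under MPVCC-ACR we have $K_a=K$. ∎

The saturation bound cannot be omitted, even for affine data and exact solutions.

**Example 1.** Consider

$$
\min z_2\quad\text{s.t.}\quad\min\{z_1,1+z_2\}=0,\quad\min\{z_1,1-z_2\}=0.
$$

The feasible set is $\{0\}\times[-1,1]$. With $\eta=e^{-1/t}$, the only feasible point of $NLP(t)$ is $z(t)=(-t\ln(1-\eta),0)$. The constraint gradients there are $(1-\eta,\pm\eta)$, so $z(t)$ is an exact KKT point with $\delta_1=-\delta_2=1/(2\eta)$.

At the limit $z^*=0$ we have $K_a=K=\mathbb R\times\{0\}$. Hence MPVCC-ACR holds, but $z^*$ is not C-stationary. Condition (5) is violated by $\Gamma_{11}=1$, $\Gamma_{21}=-1$.

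**Remark 1.** In the construction of Lemma 3.1 we have $|\hat u^k|_R\le\|\delta^k\|_\infty$. By (10), the limit is therefore AC-stationary, with or without (4), whenever

$$
\limsup_{k\to\infty}\,t_k\ln(1+\|\delta^k\|_\infty)<\bar c .
$$

Example 1 shows that the inequality must be strict. It holds, for instance, if the $\varepsilon_k$-KKT multipliers come from a quadratic penalty, $\delta^k_i=-\rho_k\phi(F_i(z^k);t_k)$, with $t_k\ln\rho_k\to0$.

We next prove the converse of Theorem 3.3.

**Theorem 3.4.** *Let $z^*$ be feasible for (1).*

*(i) If $z^*$ is AC-stationary, then it is attainable.*

*(ii) If the saturation bound fails at $z^*$, then for every objective $f$ the inactive functions can be changed to affine ones so that $z^*$ is attainable.*

*(iii) Suppose that $K\ne\mathbb R^n$. Attainability of $z^*$ implies its C-stationarity, for every objective and every change of the inactive functions, if and only if the saturation bound and MPVCC-ACR hold at $z^*$.*

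*Proof.* (i) Let $z^k\to z^*$, $u^k\in\Lambda$ and $A(z^k)u^k\to\nabla f(z^*)$. Choose $d_i^k\in\{-1,1\}$ with $d_i^k\Gamma^k_{ij}\ge0$ for all $j$. After adding $d^k_i/k$ to $\Gamma^k_{ij}$ for $(i,j)\in\mathcal I_F$, we may assume that these entries are nonzero. Choose $t_k\in(0,1/k]$ so small that $y^k_{ij}:=-t_k\ln|\Gamma^k_{ij}|$ satisfies $|y^k_{ij}|\le1/k$ on $\mathcal I_F$.

For the other indices put $y^k_{ij}=c_{ij}$ and redefine $\Gamma^k_{ij}=d_i^ke^{-c_{ij}/t_k}$. These entries tend to zero, so (9) holds.

(ii) For each $k$, inequality (4) fails with $N=k$ on the ball of radius $1/k$ around $z^*$. After scaling, we obtain $z^k\to z^*$ and saturated $u^k$ with

$$
|u^k|_R=1,\qquad\|A(z^k)u^k\|\le\Omega_k^{-k},\qquad\Omega_k:=2\omega(u^k)\ge2.\tag{11}
$$

Write $\Gamma^k_{ij}=r^k_i\pi^k_{ij}$ as in (3). Along a subsequence, $r^k_{i_0}=s$ for fixed $i_0\in R$ and $s\in\{-1,1\}$. Choose $j_0\notin J_{i_0}$ and change the inactive functions to

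$$
F_{i_0j_0}(z)=1+s\,\nabla f(z^*)^T(z-z^*),\qquad F_{ij}\equiv1\ \text{ for all other }(i,j)\notin\mathcal I_F.\tag{12}
$$

Put $t_k=1/(\sqrt k\ln\Omega_k)$, which tends to zero, and $d^k=e^{1/t_k}r^k$. Let $y^k_{ij}=-t_k\ln\pi^k_{ij}\in[0,1/\sqrt k]$ on $\mathcal I_F$, and $y^k_{ij}=1$ elsewhere. Define

$$
\tilde u^k=\big(e^{1/t_k}\lambda^k,\ e^{1/t_k}\mu^k,\ (d^k_ie^{-y^k_{ij}/t_k})_{ij}\big)\in\bar\Lambda .
$$

Then $[\tilde u^k]_{ij}$ equals $e^{1/t_k}\Gamma^k_{ij}$ on $\mathcal I_F$ and $r^k_i$ elsewhere. By (12),

$$
A(z^k)\tilde u^k=e^{1/t_k}A(z^k)u^k+\nabla f(z^*).
$$

The first term on the right has norm at most $\Omega_k^{\sqrt k-k}\le2^{\sqrt k-k}\to0$. Hence (9) holds for $\tilde u^k$.

(iii) Sufficiency is Theorem 3.3. If MPVCC-ACR fails, apply (i) to a linear objective with gradient in $K_a\setminus K$. If the saturation bound fails, apply (ii) to a linear objective with gradient outside $K$. ∎

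If $K=\mathbb R^n$, then $z^*$ is C-stationary for every objective and no condition is needed. Theorems 3.3 and 3.4(i) also show that, under the two conditions, a point is attainable exactly when it is C-stationary. So the conclusion for attainable points cannot be strengthened either.

To reduce (4) to the finite test (5), we use conformal decompositions in the sense of Rockafellar [12].

**Lemma 3.5.** *Let either $L=\Lambda$ and C-CPLD hold at $z^*$, or $L=\bar\Lambda$ and full C-CPLD hold at $z^*$. Let $z^k\to z^*$ and $u^k\in L$. Then there are a constant $C$, a finite and possibly empty set $Q$, and a subsequence along which*

$$
u^k=b^k+\sum_{\kappa\in Q}\alpha^k_\kappa v^k_\kappa,\qquad\alpha_\kappa^k>0,\tag{13}
$$

*with the following properties:*

*(a) the sign pattern of $u^k$ is constant, and $b^k$ and all $v^k_\kappa$ conform to $u^k$;*

*(b) $A(z^k)b^k=A(z^k)u^k$ and $\|b^k\|\le C\|A(z^k)u^k\|$;*

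*(c) $v^k_\kappa\to v_\kappa$, $A(z^*)v_\kappa=0$ and $\operatorname{supp}v^k_\kappa=\operatorname{supp}v_\kappa$.*

*Proof.* We first claim that there is $C$ such that, for all large $k$, we have $\|v\|\le C\|A(z^k)v\|$ whenever $v\in L$ and the columns of $A(z^k)$ indexed by $\operatorname{supp}v$ are independent. Otherwise, along a subsequence, there are unit vectors $v^k$ of this kind with $v^k\to v\in L$ and $A(z^*)v=0$. Since $\operatorname{supp}v\subseteq\operatorname{supp}v^k$ for large $k$, this contradicts Definition 2.3.

Pass to a subsequence with constant sign pattern. The vectors $v$ that conform to $u^k$ and satisfy $A(z^k)v=A(z^k)u^k$ form a polyhedron contained in $L$. After deleting zero coordinates and changing signs, it has the standard form $\{x\ge0\mid Bx=a\}$. Thus its vertices are supported on independent sets of columns, and its extreme directions are supported on minimal dependent sets.

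Write $u^k$ as a convex combination $b^k$ of vertices plus a positive combination of unit extreme directions $v^k_\kappa$. This gives (13) and (a), and the claim gives (b).

By Carathéodory's theorem, the number of directions can be bounded independently of $k$. Along a further subsequence it is constant and $v_\kappa^k\to v_\kappa$. Then $v_\kappa\in L$ is a unit vector with $A(z^*)v_\kappa=0$. For large $k$, the set $\operatorname{supp}v_\kappa\subseteq\operatorname{supp}v^k_\kappa$ indexes dependent columns of $A(z^k)$, by Definition 2.3. Minimality forces the two supports to be equal. ∎

Since no cancellation occurs in (13),

$$
|\Gamma^k_{ij}|=|[b^k]_{ij}|+\sum_{\kappa\in Q_{ij}}\alpha^k_\kappa\,|[v^k_\kappa]_{ij}|,\qquad Q_{ij}:=\{\kappa\in Q\mid [v_\kappa]_{ij}\ne0\}.\tag{14}
$$

Each factor $|[v^k_\kappa]_{ij}|$ in this sum has a positive limit.

**Theorem 3.6.** *Let C-CPLD hold at a feasible point $z^*$. Then MPVCC-ACR holds at $z^*$, and the saturation bound is equivalent to (5). If $K\ne\mathbb R^n$, both are equivalent to the following property of the original formulation:*

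*(P) For every objective, every change of the inactive functions and every rescaling of the $F_{ij}$ by positive constants, $z^*$ is C-stationary whenever it is a limit of $\varepsilon_k$-KKT points of $NLP(t_k)$ with $t_k\searrow0$ and $\varepsilon_k\searrow0$.*

*Proof.* The first assertion is of a known type [1, 15]. If $u^k\in\Lambda$, $z^k\to z^*$ and $A(z^k)u^k\to a$, then the $b^k$ in Lemma 3.5 are bounded. Any accumulation point $b\in\Lambda$ satisfies $A(z^*)b=a$, so $K_a=K$.

Suppose that the saturation bound fails. We show that (5) fails. Take sequences as in (11) and decompose $u^k$ by Lemma 3.5. Call a sequence $x_k$ *negligible* if $\Omega_k^Nx_k\to0$ for every $N$. By (11) and (b), $b^k$ is negligible. Let $v$ be the sum of those $v_\kappa$ for which $\alpha^k_\kappa$ is not negligible. Then $v$ conforms to $u^k$, so $v\in\Lambda$, and $A(z^*)v=0$.

By (14), $\Gamma^k_{ij}$ is negligible if and only if $[v]_{ij}=0$. For fixed $i$, the entries $\Gamma^k_{ij}$ with $j\in J_i$ differ by factors of at most $\Omega_k$. Hence either all of them are negligible or none is, and $v$ is saturated. Since $|u^k|_R=1$, some entry in a row of $R$ is not negligible. Therefore $|v|_R>0$, and (5) fails.

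Next, $K$, C-CPLD and (5) are invariant under the modifications in (P). Thus (5) implies (P), by what we have just proved and Theorem 3.3.

Finally, let $u$ violate (5), and choose $f$ with $\nabla f(z^*)\notin K$. Let $s_i\in\{-1,0,1\}$ be the sign of row $i$ of $\Gamma$, and pick $i_0\in R$ with $s_{i_0}\ne0$. In each nonzero row, replace the active $F_{ij}$ by $|\Gamma_{ij}|F_{ij}$. Change the inactive functions as in (12), with $s=s_{i_0}$.

For $t>0$, put $Z_i=|J_i|+(l-|J_i|)e^{-1/t}$. At $z^*$ the weight $\nu_j$ in row $i$ is $1/Z_i$ for active $j$ and $e^{-1/t}/Z_i$ otherwise. Take the multipliers $e^{1/t}\lambda$, $e^{1/t}\mu$ and $\delta_i=s_iZ_ie^{1/t}$. With $A$ referring to the original data, the gradient of the Lagrangian of the modified $NLP(t)$ at $z^*$ is

$$
\nabla f(z^*)-e^{1/t}A(z^*)u-s_{i_0}^2\nabla f(z^*)=0.
$$

By (7), $z^*$ itself is a $(t\ln l)$-KKT point for every $t>0$. It is not C-stationary, so (P) fails. ∎

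**Corollary 1.** *Let $t_k\searrow0$ and $\varepsilon_k\searrow0$, and let $z^*$ be a limit of $\varepsilon_k$-KKT points of $NLP(t_k)$. If C-CPLD and (5) hold at $z^*$, then $z^*$ is C-stationary.*

Both hypotheses hold under the no nonzero abnormal multiplier condition

$$
u\in\Lambda,\quad A(z^*)u=0\quad\Longrightarrow\quad u=0,\tag{15}
$$

and hence under MPVCC-MFCQ. So Corollary 1 contains [8, Theorem 3.2]. Example 2 below shows that its hypotheses are strictly weaker than (15).

**Remark 2.** MPVCC-ACR cannot replace C-CPLD in Theorem 3.6. Take the constraints $\min\{z_1,z_2,1+z_3\}=0$ and $z_1+z_2^2/2=0$ at $z^*=0$. Here $K_a=K=\mathbb R^2\times\{0\}$, and (5) holds. At $z=(0,\eta,0)$ with $\eta>0$, however, the saturated vector with $\mu=1$ and $\Gamma=(1,\eta,0)$ satisfies $A(z)u=0$. Thus (4) fails.

## 4. The limit points without the saturation bound

We now keep the inactive functions fixed and ask which points are attainable. For $s\in\{-1,1\}^m$, $\theta\in\mathbb R^m_+$ and $\tau\ge0$, let

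$$
\Lambda_s=\{u\in\bar\Lambda\mid s_i\Gamma_{ij}\ge0\text{ for all }i,j\},\qquad S_\tau(\theta)=\{(i,j)\mid\theta_i-c_{ij}\ge\tau\}.
$$

The cone $\Lambda_s$ is closed and convex. The number $\theta_i$ will play the role of the exponential growth rate of the $i$-th multiplier.

**Definition 4.1.** A feasible point $z^*$ is *layered C-stationary* if there are $s\in\{-1,1\}^m$ and $\theta\in\mathbb R^m_+$ such that:

(L1) some $u^0\in\Lambda_s$ satisfies $A(z^*)u^0=\nabla f(z^*)$ and $\operatorname{supp}\Gamma^0\subseteq S_0(\theta)$;

(L2) for each $\tau>0$, some $u^\tau\in\Lambda_s$ satisfies $A(z^*)u^\tau=0$ and $\operatorname{supp}\Gamma^\tau=S_\tau(\theta)$.

In (L2) only the positive values among the $ml$ numbers $\theta_i-c_{ij}$ need to be tested. The choice $\theta=0$ gives C-stationarity. The use of nested supports is modeled on the description of positive Bergman fans by Ardila, Klivans and Williams [3], although the proof below does not rely on their results.

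**Theorem 4.2.** *Every layered C-stationary point is attainable. Conversely, every attainable point at which full C-CPLD holds is layered C-stationary.*

*Proof.* Let (L1) and (L2) hold, and let $T$ be the set of positive values among the $\theta_i-c_{ij}$. For $t>0$ put

$$
u(t)=u^0+\sum_{\tau\in T}e^{\tau/t}u^\tau+(0,0,E(t)),\qquad E_{ij}(t)=s_i\,t\,e^{\min\{0,\theta_i-c_{ij}\}/t}.
$$

Then $u(t)\in\Lambda_s$, and $A(z^*)u(t)\to\nabla f(z^*)$ as $t\to0$. Fix $(i,j)$ and let $\eta=\theta_i-c_{ij}$. There are three cases.

- If $\eta>0$, then $s_i\Gamma_{ij}(t)$ is a sum of nonnegative terms whose leading term is $|\Gamma^\eta_{ij}|e^{\eta/t}$, with $\Gamma^\eta_{ij}\ne0$.
- If $\eta=0$, then $s_i\Gamma_{ij}(t)=|\Gamma^0_{ij}|+t$.
- If $\eta<0$, then $s_i\Gamma_{ij}(t)=te^{\eta/t}$.

In each case $t\ln(s_i\Gamma_{ij}(t))\to\eta$. Hence (9) holds along any $t_k\to0^+$ with $z^k=z^*$, $u^k=u(t_k)$ and

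$$
d^k_i=s_ie^{\theta_i/t_k},\qquad y^k_{ij}=\theta_i-t_k\ln\big(s_i\Gamma_{ij}(t_k)\big)\to c_{ij}.
$$

For the converse, take sequences satisfying (9) and apply Lemma 3.5 with $L=\bar\Lambda$. By (a), there is $s$ such that $u^k$, $b^k$ and $v_\kappa$ all lie in $\Lambda_s$. By (b), we may assume that $b^k\to u^0\in\Lambda_s$, and then $A(z^*)u^0=\nabla f(z^*)$. Put

$$
\theta^k_i=t_k\ln\max\{1,|d^k_i|\}\ge0,\qquad a^k_\kappa=t_k\ln\alpha^k_\kappa .
$$

These sequences need not be bounded. For $a\in\mathbb R^Q$, let $M_{ij}(a)=\max(\{0\}\cup\{a_\kappa\mid\kappa\in Q_{ij}\})$.

We evaluate $t_k\ln(1+|\Gamma^k_{ij}|)$ in two ways. By (9) and $c_{ij}\ge0$, it equals $\max\{0,\theta^k_i-c_{ij}\}+o(1)$. By (14) and the boundedness of $b^k$, it equals $M_{ij}(a^k)+o(1)$. Furthermore, if $\Gamma^0_{ij}\ne0$, then $|\Gamma^k_{ij}|\ge|[b^k]_{ij}|$ stays away from zero, and (9) gives $\theta^k_i\ge c_{ij}-o(1)$. Thus the nonnegative function

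$$
\Psi(\theta,a)=\sum_{i,j}\big|\max\{0,\theta_i-c_{ij}\}-M_{ij}(a)\big|+\sum_{(i,j)\in\operatorname{supp}\Gamma^0}\max\{0,c_{ij}-\theta_i\}
$$

satisfies $\Psi(\theta^k,a^k)\to0$.

The set $\mathbb R^m_+\times\mathbb R^Q$ is a finite union of closed polyhedra on each of which $\Psi$ is affine. A feasible linear program that is bounded below has a solution, so $\Psi$ attains its infimum. Hence $\Psi(\theta,a)=0$ for some $\theta\ge0$ and some $a$.

The vanishing of the second sum gives (L1). The vanishing of the first shows that, for $\tau>0$, we have $(i,j)\in S_\tau(\theta)$ exactly when $a_\kappa\ge\tau$ for some $\kappa\in Q_{ij}$. Therefore $u^\tau=\sum_{\kappa:\,a_\kappa\ge\tau}v_\kappa$ satisfies (L2). ∎

Together with Lemma 3.1(ii), this gives a result that needs no constraint qualification.

**Corollary 2.** *Let $g$, $h$ and $F$ be affine. Then the attainable points are exactly the layered C-stationary points. In particular, if $t_k\searrow0$ and $\varepsilon_k\searrow0$, every limit of $\varepsilon_k$-KKT points of $NLP(t_k)$ is layered C-stationary.*

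## 5. Applications and examples

We first give two criteria for the saturation bound that do not assume C-CPLD. The second is a local version of the row $\mathcal W_0$-property of Sznajder and Gowda [14], which Qi and Liao [9] used to obtain nonsingular smoothed Jacobians.

**Proposition 5.1.** *The saturation bound holds at a feasible point $z^*$ in each of the following cases.*

*(i) The constraint functions are real analytic near $z^*$, and $A(z)u\ne0$ for all $z$ near $z^*$ and all nonzero saturated $u$.*

*(ii) We have $z=(x,\xi)$ with $\xi\in\mathbb R^m$, and $g$ and $h$ do not depend on $\xi$. The determinants*

$$
D_\sigma(z)=\det\big(\nabla_\xi F_{1\sigma_1}(z),\ldots,\nabla_\xi F_{m\sigma_m}(z)\big),\qquad\sigma\in J_1\times\cdots\times J_m,
$$

*are nonnegative near $z^*$, and at least one is positive at $z^*$.*

*Proof.* (i) We use the Łojasiewicz inequality [4, Theorem 6.4]: if $\varphi$ and $\psi$ are continuous subanalytic functions on a compact subanalytic set and $\varphi^{-1}(0)\subseteq\psi^{-1}(0)$, then $|\psi|^{N'}\le C|\varphi|$ for some $C,N'>0$.

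Apply it to the set of $(z,\lambda,\mu,r,\pi)$ with $z$ in a small closed ball around $z^*$, $\lambda\ge0$, $\operatorname{supp}\lambda\subseteq\mathcal I_g$, $\|(\lambda,\mu,r)\|_\infty=1$ and $\pi\in[0,1]^{\mathcal I_F}$. Let $u\in\Lambda$ have entries $\Gamma_{ij}=r_i\pi_{ij}$ on $\mathcal I_F$, and take $\varphi=\|A(z)u\|$ and $\psi=\prod\pi_{ij}$. If $\psi\ne0$, then $u$ is nonzero and saturated, so $\varphi\ne0$. By (3) and homogeneity, $\|u\|_\infty\le C\omega(u)^{mlN'}\|A(z)u\|$ for all saturated $u$.

(ii) By (3), the $\xi$-part of $A(z)u$ is $Br$, where the $i$-th column of $B$ is $\sum_{j\in J_i}\pi_{ij}\nabla_\xi F_{ij}(z)$. For $z$ near $z^*$ the matrix $B$ is bounded, and

$$
\det B=\sum_\sigma D_\sigma(z)\prod_i\pi_{i\sigma_i}\ge\tfrac12\,\omega(u)^{-m}\max_\sigma D_\sigma(z^*).
$$

Cramer's rule gives $|u|_R\le\|r\|_\infty\le C\omega(u)^m\|A(z)u\|$. ∎

For monotone linear complementarity constraints, (5) follows from a geometric property of the lower-level solution.

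**Corollary 3.** *Let $l=2$, $z=(x,\xi)$, $F_{i1}=\xi_i$ and $F_{i2}=(M\xi+Px+b)_i$, where $M$ is positive semidefinite but not necessarily symmetric. Let $g$ and $h$ be affine functions of $x$ alone. Let $(x^*,\xi^*)$ be a limit of $\varepsilon_k$-KKT points of $NLP(t_k)$ with $t_k\searrow0$ and $\varepsilon_k\searrow0$. If $\xi^*$ is an extreme point of the solution set of the linear complementarity problem at $x^*$, then $(x^*,\xi^*)$ is C-stationary.*

*Proof.* By Corollary 1 it suffices to check (5). Let $u$ be saturated with $A(z^*)u=0$, and let $a$ and $v$ be the two columns of $\Gamma$. Then $a+M^Tv=0$ and $a_iv_i\ge0$ for all $i$, so

$$
0\le v^TMv=-v^Ta\le0.
$$

It follows that $a_iv_i=0$ for all $i$ and that $(M+M^T)v=0$, whence $Mv=a$.

By saturation, $a_i=v_i=0$ when both functions in row $i$ are active. Since also $\operatorname{supp}\Gamma\subseteq\mathcal I_F$, we have $v_i=0$ whenever $c_{i1}=0$, and $(Mv)_i=0$ whenever $c_{i2}=0$. Thus $\xi^*\pm\eta v$ both solve the complementarity problem for small $\eta>0$. Extremality gives $v=0$, and so $\Gamma=0$. ∎

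Extremality cannot be omitted. For the problem $\min\xi$ subject to $\min\{\xi,0\}=0$, every $\xi>0$ is a $(t\ln2)$-KKT point of $NLP(t)$ for all $t>0$, but is not C-stationary.

The next example compares the qualification conditions.

**Example 2.** Let $z=(x,\xi)\in\mathbb R\times\mathbb R^m$ and $z^*=0$, with constraints

$$
\min\{\xi_i,\ (M\xi)_i,\ 1+x\}=0,\qquad i=1,\ldots,m.
$$

Here $K=\{0\}\times\mathbb R^m$. MPVCC-MFCQ fails for every $M$, because $2m$ active gradients lie in a space of dimension $m$. For $u\in\Lambda$, let $a$ and $v$ be the first two columns of $\Gamma$. The equation $A(z^*)u=0$ reads $a+M^Tv=0$.

Condition (15) says that no $v\ne0$ satisfies $v_i(M^Tv)_i\le0$ for all $i$. This holds exactly when $M$ is a $P$-matrix, that is, when all its principal minors are positive [5, Theorem 3.3.4].

Saturation means that $a=Dv$ for a positive diagonal matrix $D$. So (5) says that $\det(D+M)\ne0$ for all such $D$. Expanding the determinant in principal minors shows that this holds exactly when they are all nonnegative. Corollary 1 therefore covers all $P_0$-matrices.

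The multipliers can be unbounded in this situation. Take $m=1$, $M=0$, $f=\xi$ and $z^k=(0,\sqrt{t_k})$. With $\delta^k=1/\nu_1$, these are $\varepsilon_k$-KKT points for some $\varepsilon_k\to0$. The gradient of the smoothed constraint tends to zero, so every admissible multiplier sequence is unbounded.

The last example shows that the values of the inactive functions, and not only their gradients, affect the limit set.

**Example 3.** Consider

$$
\min z_2\quad\text{s.t.}\quad\min\{z_1,z_2,z_3\}=0,\quad z_1=0.
$$

The feasible points are $(0,a,b)$ with $a,b\ge0$, and such a point is C-stationary exactly when $a=0$. The equation $A(z^*)u=0$ means $\Gamma_1=\mu$ and $\Gamma_2=\Gamma_3=0$. So (L2) holds exactly when $\theta\le\min\{a,b\}$. Condition (L1) holds exactly when $s=1$ and $\theta\ge a$. By Corollary 2, the attainable set is

$$
\{(0,a,b)\mid0\le a\le b\}.
$$

All these points are also limits for the original formulation. It suffices to take $z^k=(0,a,b+\sqrt{t_k})$, $\delta^k=1/\nu_2$ and $\mu^k=\nu_1/\nu_2$. The gradient residual is then $\nu_3/\nu_2\le e^{-1/\sqrt{t_k}}$, and the constraint residual is at most $t_k\ln3$.

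## 6. Conclusion

Limits of the inexact log-exponential regularization method are C-stationary under the saturation bound and MPVCC-ACR, with no restriction on the tolerances or the multipliers. For the slack form with arbitrary objectives and inactive functions, neither condition can be weakened at a point with $K\ne\mathbb R^n$. For affine constraints, the conditions reduce to the finite test (5), and the limit points of the slack form are exactly the layered C-stationary points. For one fixed affine formulation without slack variables, we have proved only that the limit points lie in this set, and we have not characterized them exactly.
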